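\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}(\Omega)}
\newcommand{\Cb}{C(\overline{\Omega})}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bh}{\bm{h}}
\newcommand{\ub}{\bar{\bm{u}}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof of Second-Order Necessary Optimality Conditions for an Elliptic Control Problem with Exponential Nonlinearity and Point Masses below $4\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nhu, Son, Sang, and Duy recently obtained first- and second-order necessary optimality conditions for the control of an exponential semilinear elliptic equation on a bounded planar Lipschitz domain. The control is a summable sequence of point masses, subject to box constraints with upper bounds below $4\pi$. We give a short proof of their theorem. One power series, centered at a truncation of the control, shows that the exponential of the Green potential of the control lies in $L^r$ for some $r>1$ and depends smoothly on the control. By the implicit function theorem, the control-to-state operator and the reduced objective functional are then of class $C^\infty$ on the set of summable sequences with all entries below $4\pi$. The optimality conditions follow from Taylor's formula. The hypotheses of the original theorem on the spacing of the source points are not needed.
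\end{abstract}

\noindent\textbf{Keywords.} Optimal control; exponential nonlinearity; point sources; Fr\'echet differentiability; second-order conditions.

\noindent\textbf{AMS classification.} 49K20, 35J25, 35J61.

\section{Introduction}

The subject of this paper is the optimal control problem
\begin{equation}\label{eq:P}\tag{P}
\left\{
\begin{aligned}
&\min_{\bu=(u_i)\in\ell^1} J(\bu):=\frac12\norm{y_{\bu}-y_d}_{L^2(\Omega)}^2+\frac{\nu}{2}\sum_{i=1}^\infty u_i^2\\
&\text{subject to } \alpha_i\le u_i\le\beta_i \text{ for all } i\ge1,
\end{aligned}
\right.
\end{equation}
in which the state $y_{\bu}$ is determined by
\begin{equation}\label{eq:state}
-\Delta y+(e^y-1)=f_0+\sum_{i=1}^\infty u_i\delta_{x_i}\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.
\end{equation}
Here $x_1,x_2,\ldots$ are distinct points of a bounded Lipschitz domain $\Omega\subset\R^2$ with boundary $\Gamma$. The bounds are summable and satisfy $\alpha_i\le\beta_i<4\pi$. The full assumptions are listed in Section~\ref{sec:notation}.

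The number $4\pi$ is the largest point mass that this equation admits, as V\'azquez \cite{Vazquez} discovered; see also \cite{BMP}. No such threshold occurs for monotone nonlinearities of polynomial growth in the plane. For those, Casas and Kunisch \cite{CasasKunisch} and Ot\'arola \cite{Otarola} derive second-order conditions from the $C^2$ regularity of the control-to-state operator $S:\bu\mapsto y_{\bu}$. For \eqref{eq:state} with finitely many sources, Nhu \cite{Nhu} proves that $S$ is of class $C^1$ below the threshold and obtains first-order conditions.

Problem \eqref{eq:P} itself is studied by Nhu, Son, Sang, and Duy \cite{NSSD}. Their main result \cite[Thm.~5.2]{NSSD} gives first- and second-order necessary conditions under two further hypotheses: every $x_i$ is isolated among the source points, and
\begin{equation}\label{eq:spacing}
\sum_{i=1}^\infty\beta_i^+\ln\frac1{\rho_i}<\infty,\qquad
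\rho_i:=\min\Big\{\tfrac12\inf_{j\ne i}|x_i-x_j|,\ \operatorname{dist}(x_i,\Gamma)\Big\}.
\end{equation}
Their proof, the only one we know of, starts with exponential estimates for mollified sources on disjoint balls. It then uses comparison and compactness to pass to the limit in difference quotients and Taylor remainders along finitely supported directions. A further limit produces generalized derivatives $DS$, $DJ$, and $D^2J$, in terms of which the conditions are stated.

Our aim is to replace these steps by one observation. Let $K\bu$ be the Green potential of $\sum_iu_i\delta_{x_i}$, let $\bu_k$ be a truncation of $\bu$, and write
\begin{equation}\label{eq:series}
e^{K(\bu_k+\bv)}=\sum_{n=0}^\infty\frac{1}{n!}\,e^{K\bu_k}(K\bv)^n .
\end{equation}
If all $u_i<4\pi$, this power series in $\bv\in\ell^1$ converges in some $L^r(\Omega)$, $r>1$, on a ball \emph{whose radius does not depend on $k$}. For large $k$ the ball contains $\bu-\bu_k$. So $e^{K\bu}$ belongs to $L^r(\Omega)$ and depends smoothly on $\bu$. The implicit function theorem then shows that \eqref{eq:P} is a smooth problem, and that the generalized derivatives of \cite{NSSD} are ordinary Fr\'echet derivatives. In this way we obtain the full conclusion of \cite[Thm.~5.2]{NSSD} without the two hypotheses above. For instance, the points $x_i$ may be dense in $\Omega$.

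The devices we combine are classical. Summing the exponential series against the growth of $L^m$ norms is the method of Trudinger \cite{Trudinger}. The exponential integrability of planar potentials is well known from the work of V\'azquez \cite{Vazquez} and of Brezis and Merle \cite{BrezisMerle}, and treating large atoms separately from a remainder of small mass is customary in that theory. Subtracting the singular potential from the unknown is standard for vortex and Liouville equations; see, e.g., \cite{Taubes}. The use of the implicit function theorem and of the adjoint state follows the usual scheme, as in \cite{CasasKunisch,Otarola}, and the truncation of critical directions in the last step is taken from \cite{NSSD}. Our contribution is the use of \eqref{eq:series} to obtain smoothness in the $\ell^1$ norm. Apart from textbook facts, the proof relies only on the $W^{1,s}$ solvability of the linear Poisson equation, recalled in Section~\ref{sec:exp}.

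Section~\ref{sec:notation} fixes the setting, and Section~\ref{sec:exp} treats the series \eqref{eq:series}. We differentiate $S$ and $J$ in Section~\ref{sec:diff} and deduce the optimality conditions in Section~\ref{sec:NOC}. An appendix, which the main proof does not use, recovers the directional differentiability theorem of \cite{NSSD} as well.

\section{Notation and main assumptions}\label{sec:notation}

\paragraph{Notation.}
We put $D:=\operatorname{diam}\Omega$ and $t^+:=\max\{t,0\}$, and write $s'$ for the exponent conjugate to $s$. The space of finite signed Borel measures on $\Omega$ is $\cM\supset L^1(\Omega)$. For $\bh=(h_i)\in\ell^1$, we set $\bh_k:=(h_1,\ldots,h_k,0,0,\ldots)$. Let
\[
Y:=\bigcap_{1\le q<2}W^{1,q}_0(\Omega),\qquad
\cO:=\{\bu\in\ell^1\mid u_i<4\pi\text{ for all }i\ge1\}.
\]
By the Sobolev embedding, $Y\subset L^m(\Omega)$ for all $m<\infty$. Summable sequences tend to zero, so $\sup_iu_i<4\pi$ for each $\bu\in\cO$. In particular, $\cO$ is open in $\ell^1$.

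All differential equations are understood in the sense of distributions. A \emph{solution} of \eqref{eq:state} is a function $y\in Y$ with $e^y\in L^1(\Omega)$ that satisfies the equation. The states in \cite{Nhu,NSSD} are solutions in this sense.

\paragraph{Assumptions.} The following hold throughout.
\begin{itemize}
\item[(A1)] $\Omega\subset\R^2$ is a bounded Lipschitz domain, the points $x_i\in\Omega$ are pairwise distinct, $\nu\ge0$, $y_d\in L^2(\Omega)$, and $f_0\in L^p(\Omega)$ with $p>1$.
\item[(A2)] The sequences $(\alpha_i)$ and $(\beta_i)$ belong to $\ell^1$, and $\alpha_i\le\beta_i<4\pi$ for all $i\ge1$.
\end{itemize}
By (A2), the admissible set $U_{ad}$ of \eqref{eq:P} is contained in $\cO$.

\section{The exponential of the potential of an atomic measure}\label{sec:exp}

We use the following linear result \cite[Thm.~0.5]{JerisonKenig}: on a bounded Lipschitz domain there is $s_0>2$ such that $-\Delta:W^{1,s}_0(\Omega)\to W^{-1,s}(\Omega)$ is an isomorphism for $s_0'<s<s_0$.

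In the plane, $\cM\hookrightarrow W^{-1,q}(\Omega)$ for $1<q<2$. Hence, for $\mu\in\cM$, the equation $-\Delta v=\mu$ has exactly one solution $v=:G\mu$ in $Y$, and $G:\cM\to W^{1,q}_0(\Omega)$ is bounded for $1\le q<2$. Likewise, given $r>1$, we have $L^r(\Omega)\hookrightarrow W^{-1,s}(\Omega)$ for some $s\in(2,s_0)$. For this $s$,
\begin{equation}\label{eq:G}
G:L^r(\Omega)\to W^{1,s}_0(\Omega)\ \text{is bounded, and so}\ G:L^r(\Omega)\to\Cb\ \text{is compact.}
\end{equation}
For $\bu\in\ell^1$, we define
\[
K\bu:=G\Big(\sum_{i=1}^\infty u_i\delta_{x_i}\Big)=\sum_{i=1}^\infty u_i\,G\delta_{x_i},\qquad E(\bu):=e^{K\bu}.
\]
The first lemma collects standard properties of $G$.

\begin{lemma}\label{lem:G}
Let $\mu\in\cM$ and $\xi\in\Omega$.
\begin{itemize}
\item[(a)] $\int_\Omega f\,G\mu\,dx=\int_\Omega Gf\,d\mu$ for all $f\in L^r(\Omega)$, $r>1$.
\item[(b)] If $\mu\ge0$, then $G\mu\ge0$. Moreover, $G\delta_\xi(x)\le\frac1{2\pi}\ln\frac{D}{|x-\xi|}$ for a.e.\ $x\in\Omega$.
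\item[(c)] There is $c>0$ such that $\norm{K\bh}_{L^m(\Omega)}\le cm\norm{\bh}_{\ell^1}$ for all $1\le m<\infty$ and $\bh\in\ell^1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $Gf\in W^{1,s}_0(\Omega)$ and $G\mu\in W^{1,s'}_0(\Omega)$ for some $s>2$, each is a test function for the equation of the other. Both sides thus equal $\int_\Omega\nabla Gf\cdot\nabla G\mu\,dx$.

(b) Let $0\le f\in C_c^\infty(\Omega)$. The smooth function $N(\xi):=\frac1{2\pi}\int_\Omega f(x)\ln\frac{D}{|x-\xi|}\,dx$ is nonnegative on $\overline\Omega$ and satisfies $-\Delta N=f$. The weak maximum principle in $H^1(\Omega)$ gives $0\le Gf\le N$. Both claims now follow from (a).

(c) By (b) and the inequality $\ln t\le mt^{1/m}$,
\[
\norm{G\delta_\xi}_{L^m(\Omega)}\le\frac m{2\pi}\Big(\int_\Omega\frac{D}{|x-\xi|}\,dx\Big)^{1/m}\le\frac m{2\pi}(2\pi D^2)^{1/m}\le cm
\]
with $c:=\max\{\frac1{2\pi},D^2\}$. The triangle inequality completes the proof.
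\end{proof}

The next proposition is the key step.

\begin{proposition}\label{prop:E}
For each $\bu\in\cO$ there is $r>1$ such that $E$ is a $C^\infty$ mapping from a neighborhood of $\bu$ in $\ell^1$ into $L^r(\Omega)$. For all $\bh\in\ell^1$,
\begin{equation}\label{eq:dE}
E'(\bu)\bh=E(\bu)\,K\bh,\qquad E''(\bu)[\bh,\bh]=E(\bu)\,(K\bh)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Choose $\sigma>r>1$ with $\sigma u_i<4\pi$ for all $i$. Define $m$ by $\frac1r=\frac1\sigma+\frac1m$, and put $\varepsilon:=(ecm)^{-1}$. Then choose $k$ with $\norm{\bu-\bu_k}_{\ell^1}<\varepsilon$. By Lemma~\ref{lem:G}(b),
\[
E(\bu_k)^\sigma\le\prod_{i=1}^k\Big(\frac{D}{|x-x_i|}\Big)^{\sigma u_i^+/2\pi}.
\]
The product has finitely many distinct singular points, each of order less than $2$. Hence $M:=\norm{E(\bu_k)}_{L^\sigma(\Omega)}$ is finite.

Let $\bv^1,\ldots,\bv^n$ lie in the unit ball of $\ell^1$. H\"older's inequality, Lemma~\ref{lem:G}(c), and $n^n\le e^nn!$ yield
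\[
\frac1{n!}\Big\|E(\bu_k)\prod_{j=1}^nK\bv^j\Big\|_{L^r(\Omega)}
\le\frac M{n!}\prod_{j=1}^n\norm{K\bv^j}_{L^{mn}(\Omega)}
\le M\frac{(cmn)^n}{n!}\le M\varepsilon^{-n}.
\]
So the $n$-th term of \eqref{eq:series} comes from a symmetric $n$-linear mapping $(\ell^1)^n\to L^r(\Omega)$ of norm at most $M\varepsilon^{-n}$. On the ball $\norm{\bv}_{\ell^1}<\varepsilon$, this power series therefore converges in $L^r(\Omega)$, is of class $C^\infty$, and may be differentiated term by term. Its sum equals the pointwise sum $E(\bu_k+\bv)$. The ball contains $\bv=\bu-\bu_k$, and termwise differentiation at that point gives \eqref{eq:dE}.
\end{proof}

\section{Fr\'echet differentiability}\label{sec:diff}

\subsection{Differentiability of the control-to-state mapping}

We start with the linearized operator.

\begin{lemma}\label{lem:lin}
Let $0\le a\in L^r(\Omega)$ with $r>1$. Then $v=0$ is the only solution of $-\Delta v+av=0$ in $Y$, and $v\mapsto v+G(av)$ is an automorphism of $\Cb$.
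\end{lemma}

\begin{proof}
If $v\in Y$ is a solution, then $av\in L^{\tilde r}(\Omega)$ for $1<\tilde r<r$. By \eqref{eq:G}, $v=-G(av)$ lies in $H^1_0(\Omega)\cap\Cb$. Testing with $v$ gives $\int_\Omega(|\nabla v|^2+av^2)\,dx=0$, so $v=0$. The operator $v\mapsto v+G(av)$ is thus injective on $\Cb$. It is a compact perturbation of the identity by \eqref{eq:G}, and the Fredholm alternative applies.
\end{proof}

Existence and uniqueness in the following theorem are known (cf.\ \cite{Vazquez,BMP}). We include their proofs, which take only a few lines here.

\begin{theorem}\label{thm:S}
For every $\bu\in\cO$, equation \eqref{eq:state} has exactly one solution $y=S(\bu)$, and $e^y\in L^r(\Omega)$ for some $r=r(\bu)>1$. The mappings $S-K:\cO\to\Cb$ and $S:\cO\to W^{1,q}_0(\Omega)$, $1\le q<2$, are of class $C^\infty$. For $\bh\in\ell^1$, the functions $z:=S'(\bu)\bh$ and $\zeta:=S''(\bu)[\bh,\bh]$ are the unique solutions in $Y$ of
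\begin{equation}\label{eq:z}
-\Delta z+e^yz=\sum_{i=1}^\infty h_i\delta_{x_i},\qquad -\Delta\zeta+e^y\zeta=-e^yz^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Removing the singular part.} Let $w_0:=G(f_0+1)\in\Cb$. If $y$ solves \eqref{eq:state}, then
\[
w:=y-K\bu=w_0-G(e^y)\le w_0
\]
by Lemma~\ref{lem:G}(b). Hence $e^y\le e^{w_0}E(\bu)\in L^r(\Omega)$, with $r$ from Proposition~\ref{prop:E}, and $w\in\Cb$ by \eqref{eq:G}. Moreover,
\begin{equation}\label{eq:F}
F(\bu,w):=w-w_0+G\big(E(\bu)e^w\big)=0 .
\end{equation}
Conversely, if $w\in\Cb$ satisfies \eqref{eq:F}, then $w\in Y$ and $K\bu+w$ solves \eqref{eq:state}.

\emph{Step 2: Existence and uniqueness.} By \eqref{eq:G}, the continuous mapping $w\mapsto w_0-G(E(\bu)e^w)$ sends the closed convex set $\{w\in\Cb\mid w\le w_0\}$ to a relatively compact subset of itself. Schauder's theorem gives a solution of \eqref{eq:F}. If $y_1$ and $y_2$ solve \eqref{eq:state}, then $v:=y_1-y_2=-G(e^{y_1}-e^{y_2})$ lies in $H^1_0(\Omega)\cap\Cb$, and $\int_\Omega|\nabla v|^2dx=-\int_\Omega(e^{y_1}-e^{y_2})v\,dx\le0$. So $v=0$, and \eqref{eq:F} has exactly one solution $w(\bu)$.

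\emph{Step 3: Smoothness.} The exponential is smooth on the Banach algebra $\Cb$. By Proposition~\ref{prop:E} and \eqref{eq:G}, the mapping $F:\cO\times\Cb\to\Cb$ is therefore of class $C^\infty$. Its partial derivative in $w$ at $(\bu,w(\bu))$ is $v\mapsto v+G(e^yv)$, which is invertible by Lemma~\ref{lem:lin}. The implicit function theorem shows that $w=S-K$ is of class $C^\infty$. Consequently, near each point of $\cO$, the mapping $e^S=Ee^w$ is smooth into some $L^r(\Omega)$ with $r>1$, and
\begin{equation}\label{eq:S}
S(\bu)=K\bu+w_0-G\big(e^{S(\bu)}\big)
\end{equation}
is smooth into $W^{1,q}_0(\Omega)$.

Finally, $z=K\bh+w'(\bu)\bh$ and $\zeta=w''(\bu)[\bh,\bh]$. By \eqref{eq:dE} and the product rule, the first and second derivatives of $Ee^w$ in the direction $\bh$ are $e^yz$ and $e^y(z^2+\zeta)$. Differentiating \eqref{eq:S} once and twice gives \eqref{eq:z}. Uniqueness follows from Lemma~\ref{lem:lin}.
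\end{proof}

\subsection{Differentiability of the objective functional}

\begin{proposition}\label{prop:J}
The functional $J$ is of class $C^\infty$ on $\cO$. For $\bu\in\cO$ and $y=S(\bu)$, the adjoint equation
\begin{equation}\label{eq:adj}
-\Delta\varphi+e^y\varphi=y-y_d
\end{equation}
has a unique solution $\varphi\in Y$, and $\varphi\in W^{1,s}_0(\Omega)\subset\Cb$ for some $s>2$. For all $\bh\in\ell^1$,
\begin{align}
J'(\bu)\bh&=\sum_{i=1}^\infty\big(\varphi(x_i)+\nu u_i\big)h_i,\label{eq:J1}\\
J''(\bu)[\bh,\bh]&=\int_\Omega(1-e^y\varphi)\big(S'(\bu)\bh\big)^2dx+\nu\sum_{i=1}^\infty h_i^2 .\label{eq:J2}
\end{align}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:lin} gives uniqueness, and it provides $\varphi\in\Cb$ with $\varphi+G(e^y\varphi)=G(y-y_d)$. Thus $\varphi=Gf$ with $f:=y-y_d-e^y\varphi\in L^{\min\{r,2\}}(\Omega)$. Hence $\varphi$ solves \eqref{eq:adj}, and its regularity follows from \eqref{eq:G}.

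Suppose that $v\in Y$ and $-\Delta v+e^yv=\mu\in\cM$. Lemma~\ref{lem:G}(a), applied to $f$ and the measure $\mu-e^yv$, gives
\begin{equation}\label{eq:dual}
\int_\Omega(y-y_d)v\,dx=\int_\Omega\varphi\,d\mu .
\end{equation}
By Theorem~\ref{thm:S} and the embeddings $W^{1,q}_0(\Omega)\hookrightarrow L^2(\Omega)$ and $\ell^1\hookrightarrow\ell^2$, the functional $J$ is smooth, with
\[
J'(\bu)\bh=\int_\Omega(y-y_d)z\,dx+\nu\sum_{i}u_ih_i,\qquad
J''(\bu)[\bh,\bh]=\int_\Omega\big[z^2+(y-y_d)\zeta\big]dx+\nu\sum_{i}h_i^2 .
\]
Applying \eqref{eq:dual} to the two equations in \eqref{eq:z} yields \eqref{eq:J1} and \eqref{eq:J2}.
\end{proof}

In \cite[Defs.~4.1 and 4.2]{NSSD}, the quantities $DS(\bu)\bh$, $DJ(\bu)\bh$, and $D^2J(\bu)[\bh,\bh]$ are defined by the first equation in \eqref{eq:z} and by the right-hand sides of \eqref{eq:J1} and \eqref{eq:J2}. On $\cO$ they therefore coincide with the Fr\'echet derivatives.

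\section{First- and second-order necessary optimality conditions}\label{sec:NOC}

Let $\ub=(\bar u_i)\in U_{ad}$ and $\bar y:=S(\ub)$. Let $\bar\varphi$ be the corresponding solution of \eqref{eq:adj}, and put $\bar d_i:=\bar\varphi(x_i)+\nu\bar u_i$. The sequence $(\bar d_i)$ is bounded. The \emph{critical cone} is
\[
C_{\ub}:=\Big\{\bh\in\ell^1\ \Big|\ h_i\ge0\text{ if }\bar u_i=\alpha_i,\quad h_i\le0\text{ if }\bar u_i=\beta_i,\quad\sum_{i=1}^\infty\bar d_ih_i=0\Big\}.
\]
The following two theorems are \cite[Thms.~5.1 and 5.2]{NSSD}, now under (A1) and (A2) alone.

\begin{theorem}[First-order conditions]\label{thm:first}
Assume \textup{(A1)} and \textup{(A2)}, and let $\ub$ be a local minimizer of \eqref{eq:P} with state $\bar y$. Then the adjoint state $\bar\varphi$ belongs to $W^{1,s}_0(\Omega)$ for some $s>2$, it solves
\[
-\Delta\bar\varphi+e^{\bar y}\bar\varphi=\bar y-y_d\ \text{ in }\Omega,\qquad\bar\varphi=0\ \text{ on }\Gamma,
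\]
and, for every $i\ge1$,
\begin{equation}\label{eq:first}
\bar\varphi(x_i)+\nu\bar u_i\
\begin{cases}
\ge0&\text{if }\bar u_i=\alpha_i<\beta_i,\\
=0&\text{if }\alpha_i<\bar u_i<\beta_i,\\
\le0&\text{if }\bar u_i=\beta_i>\alpha_i.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Since $\ub\in\cO$, Proposition~\ref{prop:J} gives the assertions on $\bar\varphi$ and shows that $\bar d_i$ is the partial derivative of $J$ at $\ub$ with respect to $u_i$. If $\bar u_i<\beta_i$, this coordinate can be increased within $U_{ad}$, so $\bar d_i\ge0$. If $\bar u_i>\alpha_i$, it can be decreased, so $\bar d_i\le0$.
\end{proof}

\begin{theorem}[Second-order conditions]\label{thm:second}
Assume \textup{(A1)} and \textup{(A2)}, and let $\ub$ be a local minimizer of \eqref{eq:P}. Then, in addition to the conclusions of Theorem~\ref{thm:first},
\[
J''(\ub)[\bh,\bh]=\int_\Omega\big(1-e^{\bar y}\bar\varphi\big)\big(S'(\ub)\bh\big)^2dx+\nu\sum_{i=1}^\infty h_i^2\ \ge\ 0\qquad\text{for all }\bh\in C_{\ub}.
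\]
\end{theorem}

\begin{proof}
Let $\bh\in C_{\ub}$. By \eqref{eq:first} and the sign conditions on $\bh$, all products $\bar d_ih_i$ are nonnegative (note that $h_i=0$ if $\alpha_i=\beta_i$). Their sum is zero, so each of them vanishes. Hence $J'(\ub)\bh_k=0$ for every $k$. Since $\bh_k$ has finite support and satisfies the sign conditions, $\ub+t\bh_k\in U_{ad}$ for small $t>0$. Local optimality and Taylor's formula give
\[
0\le J(\ub+t\bh_k)-J(\ub)=\tfrac12t^2J''(\ub)[\bh_k,\bh_k]+o(t^2)\qquad\text{as }t\to0^+ .
\]
Thus $J''(\ub)[\bh_k,\bh_k]\ge0$. The bilinear form $J''(\ub)$ is continuous on $\ell^1$, so we may let $k\to\infty$. The expression for $J''(\ub)$ is \eqref{eq:J2}.
\end{proof}

\section{Conclusions}

For summable controls with all masses below $4\pi$, the expansion \eqref{eq:series} makes \eqref{eq:P} a smooth optimization problem, wherever the distinct source points lie in $\Omega$. The necessary conditions then follow from elementary calculus. Omitting \eqref{eq:spacing} does enlarge the class of problems covered: that condition fails, for example, when $\Omega=(0,1)^2$, $x_i=(e^{-i},\frac12)$, and $\beta_i=i^{-2}$. Controls with a mass equal to $4\pi$ are excluded by (A2), as they are in \cite{NSSD}, and we make no claim about optimality conditions for them.

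\appendix
\section{The directional differentiability theorem}

Theorem~4.1 of \cite{NSSD} concerns controls $\bu$ with $e^{S(\bu)}\in L^r(\Omega)$ for some $r>1$. It asserts that $S$ is differentiable at $\bu$ along finitely supported directions $\bh$, with derivative given by the first equation in \eqref{eq:z}. It also asserts that, for $g_t:=S(\bu+t\bh)-S(\bu)$ and $t\to0^+$,
\[
\frac{g_t}{t}\to S'(\bu)\bh,\qquad\frac{e^{g_t}-1-g_t}{t}\to0,\qquad\frac{e^{g_t}-1-g_t-\frac12g_t^2}{t^2}\to0
\]
in every $L^m(\Omega)$, $m<\infty$. These statements hold for all $\bh\in\ell^1$, by Theorem~\ref{thm:S}, the Sobolev embedding, and the following lemma with $n=2,3$.

\begin{lemma}
Suppose that $\bu\in\ell^1$ and that \eqref{eq:state} has a solution $y$ with $e^y\in L^r(\Omega)$ for some $r>1$. Then $\bu\in\cO$. Moreover, for all $\bh\in\ell^1$, $n\ge1$, and $1\le m<\infty$,
\[
\Big\|e^{g_t}-\sum_{j=0}^{n-1}\frac{g_t^j}{j!}\Big\|_{L^m(\Omega)}=O(|t|^n)\qquad\text{as }t\to0.
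\]
\end{lemma}

\begin{proof}
If a function $g$ satisfies $\norm{g}_{L^m(\Omega)}\le\tau m$ for all $m\ge1$, then
\begin{equation}\label{eq:moments}
\norm{g^j/j!}_{L^m(\Omega)}\le\frac{(\tau mj)^j}{j!}\le(e\tau m)^j\qquad\text{for all }j\ge1,\ m\ge1.
\end{equation}
The function $y-K\bu=G(f_0+1-e^y)$ is bounded, so $E(\bu)\in L^r(\Omega)$. By Lemma~\ref{lem:G}(c) and \eqref{eq:moments}, $E(\bu_k-\bu)\in L^{r'}(\Omega)$ for all large $k$. For such $k$, the product $E(\bu_k)=E(\bu)E(\bu_k-\bu)$ is integrable. For $i\le k$, the function $K\bu_k+\frac{u_i}{2\pi}\ln|x-x_i|$ is harmonic, and hence bounded, near $x_i$. So $|x-x_i|^{-u_i/2\pi}$ is integrable near $x_i$, which means that $u_i<4\pi$. This proves $\bu\in\cO$.

By Theorem~\ref{thm:S}, $g_t-tK\bh=O(|t|)$ in $\Cb$. Together with Lemma~\ref{lem:G}(c), this shows that \eqref{eq:moments} applies to $g_t$ with $\tau=C|t|$ for small $t$. Summing over $j\ge n$ gives the second claim.
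\end{proof}

\end{document}
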